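\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{On the deterministic competitive ratio of \\ bin packing with delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online bin packing with delays. Items with sizes in $[0,1]$ arrive over time, and at any moment a bin may be formed from waiting items of total size at most $1$. A solution pays one unit per bin, and for each item it pays a continuous non-decreasing function of the waiting time.

We design a deterministic algorithm whose competitive ratio is at most $(8+\sqrt{34})/5<2.7662$. The best previous bound was $3.1551$. Like its predecessors, the algorithm is non-clairvoyant: it follows the delay costs as they accumulate and never uses their future values. We show that if items may have different delay functions, then no deterministic non-clairvoyant algorithm has a ratio below $2.7652$, which leaves a gap of less than $0.001$ for this class. In the same setting, the best ratio tends to $(3+\sqrt5)/2$ as the maximum item size tends to zero.

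For the case where the delay cost of every item equals its waiting time, we raise the lower bound for all deterministic algorithms from $2$ to $2.06$.
\end{abstract}

\section{Introduction}

An input for bin packing is a finite set of items, where item $i$ has a size $s_i\in[0,1]$. A set of items is \emph{valid} if its total size is at most $1$, and a solution partitions the input into valid sets, called bins. As in \cite{Epstein}, items of size zero are allowed.

In \emph{bin packing with delays}, item $i$ also has an arrival time $a_i$ and a continuous non-decreasing delay function $d_i$. The item is \emph{pending} from its arrival until it is packed. An online algorithm may turn any valid set of pending items into a bin whenever it chooses, and nothing can be added to that bin later. An item packed at time $t$ incurs a delay of $d_i(t-a_i)$. Every item must be packed, and the cost is the number of bins plus the sum of the delays. The competitive ratio of an algorithm is the supremum, over all inputs, of its cost divided by the cost of an optimal offline solution. An algorithm is \emph{non-clairvoyant} if it learns the delay functions only as time passes.

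The problem was introduced by Azar, Emek, van Stee, and Vainstein \cite{AESV}, who derived a ratio of $3.951$ from their bound on the price of clustering. Epstein \cite{Epstein} improved the ratio to $3.1551$. Her algorithm waits until the pending items have a total delay of $\rho$, and then packs all of them by First-Fit Decreasing. A weight function shows that if an optimal solution has $B$ bins and delay $D$, then this algorithm pays at most
$$(1+\pi_\infty+\rho)B+\Big(1+\frac1\rho\Big)D \ ,$$
where $\pi_\infty\approx1.691$. Both algorithms are deterministic and non-clairvoyant. To the best of our knowledge, this upper bound has not been improved since. The known deterministic lower bound is $2$. It comes from the TCP acknowledgement problem \cite{DGS}, which is the special case where all sizes are zero.

Several related models have been considered. Ahlroth, Schumacher, and Orponen \cite{ASO} studied a model with both delay and holding costs, and Lu, Ren, and Liu \cite{LRL} charge each bin only for its longest wait. In timely bin packing there are known deadlines instead of delay costs, and the best deterministic ratio is between $1.5$ and $2$ \cite{Aminian,CHHY}. The closest work in terms of methods is that of Chiang, Hon, Iwama, and Yang \cite{CHIY}, where items have deadlines and must be assigned to bins irrevocably on arrival. They prove that First-Fit (FF) has ratio $\frac{16}7$ in that model, and they give a deterministic lower bound of $\frac{11}5$. Two ideas that we use appear in their paper. One is to examine the FF bins that are open when an optimal bin is closed and that share an item with it. The other is to end a bad input with tiny urgent items, which an offline solution combines with items that it kept.

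In this work we give a deterministic non-clairvoyant algorithm of cost at most $(\frac{11}5+\rho)B+(1+\frac1\rho)D$. For the best $\rho$, its competitive ratio is at most $(8+\sqrt{34})/5<2.7662$. We keep the parameter $\rho$ and the use of weights from \cite{Epstein}, but there are no phases. Items of size at most $\frac12$ are arranged in tentative groups, and a fuller group waits less. We also exploit the freedom to decide the contents of a bin at the last moment: larger items are matched with groups only when they are packed, and three or four groups may be repacked into fewer bins. Every step takes polynomial time, given the current delays.

We complement this with a lower bound of $2.7652$ for deterministic non-clairvoyant algorithms, using item specific delay functions. In the same setting we show that the best ratio tends to $(3+\sqrt5)/2$ as items become small. These lower bounds do not apply when the delay functions are known in advance. For that case we prove a deterministic lower bound of $2.06$, which holds already if $d_i(t)=t$ for all items. Our upper bounds have no additive term, and our lower bounds hold even if one is allowed.

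\section{Bin packing with general delays}

We adopt the conventions of \cite{Epstein}. Every $d_i$ is continuous, non-decreasing, and unbounded, with $d_i(0)=0$. An algorithm can follow the current delays exactly, and it can use a real parameter. For a set $S$ of items that arrived by time $t$, let
$$s(S)=\sum_{i\in S}s_i \mbox{ \ \ and \ \ } d(S,t)=\sum_{i\in S}d_i(t-a_i) \ .$$
We write $ALG$ and $OPT$ for the costs of an online algorithm and of an optimal solution.

Formally, a deterministic algorithm is non-clairvoyant if its actions at time $t$ depend only on the sizes and arrival times of the items that arrived by then, and on the values $d_i(\tau-a_i)$ for $a_i\le\tau\le t$. It may see these values even for items that it has packed.

\begin{claim}\label{maximal}
In a lower bound for deterministic algorithms, non-clairvoyant or not, it can be assumed that every created bin is an inclusion-wise maximal valid set of pending items.
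\end{claim}
\begin{proof}
Simulate the given algorithm. Whenever it creates a bin, take the items of this bin that are still pending, extend them to a maximal valid set of pending items, and pack this set unless it is empty. No item is packed later than before, the number of bins does not grow, and no additional information is used.
\end{proof}

\subsection{A lower bound}

Fix a deterministic non-clairvoyant algorithm whose bins are maximal. The input consists of rounds. In each round the algorithm will create several bins, although all the items that incur any delay fit into one bin.

For an integer $q\ge1$, a \emph{$q$-round} consists of one item of size zero and $q^2+1$ nonzero items, such that any $q$ of the nonzero items form a valid set and no $q+1$ of them do. A \emph{$0$-round} consists of a zero item only. The items of a round arrive together, one time unit after the algorithm finishes packing the previous round.

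During a round, exactly one item is \emph{active}. This is the zero item as long as it is pending, and afterwards it is a largest pending item, with ties broken by index. The delay of the active item grows at rate $1$, and all other delay functions stay constant. This adaptive definition is possible because the algorithm is deterministic and non-clairvoyant. One time unit after the last round is packed, all delay functions start growing at rate $1$, so they are unbounded.

The number $n$ of items will be fixed in advance. If the total delay ever reaches $3n$, we stop releasing items and let all delay functions grow. Then $ALG\ge3n$ and $OPT\le n$, which is stronger than the bounds that we prove. We therefore assume that this does not happen.

By maximality, the algorithm creates exactly $q+1$ bins in a $q$-round, and the first one contains the zero item. For $1\le j\le q$, there are $q^2+1-jq$ pending items after the $j$th bin. In particular, at most $q$ nonzero items of the round are ever active.

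A \emph{block} is a sequence of consecutive rounds with the same item sizes. Fix a rational number $h\in(0,1)$. The number of rounds in a block, multiplied by $h$, will always be an integer. In every block, the fraction $h$ of the rounds in which the algorithm pays the smallest delays are called \emph{skipped}, and the other rounds are called \emph{served}.

\begin{lemma}\label{rounds}
Consider a sequence of blocks of rounds with $q\geq 1$, and let $E$ be the sum of the values $q$ over all these rounds. Let $B$ and $B/(1-h)$ be integers. Assume that, whatever the algorithm does, the nonzero items can be partitioned into $B$ valid sets with the following property. Every served round has a set of its own, which contains all nonzero items of the round that were ever active, and no item of a later round. Then a block of $0$-rounds can be appended such that
$$ALG=\frac B{1-h}+E+\Delta \mbox{ \ \ and \ \ } OPT\le B+1+h\Delta \ ,$$
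where $\Delta$ is the total delay of the algorithm.
\end{lemma}
\begin{proof}
Append $0$-rounds until the total number of rounds is $B/(1-h)$. This gives the value of $ALG$. There are now exactly $B$ served rounds, so the sets that do not yet belong to a round can be assigned to the served $0$-rounds, one to each.

When a served round arrives, an offline solution packs the set of this round together with its zero item. When the last round arrives, it packs the zero items of all skipped rounds into one more bin. Items of served rounds incur no delay, since those that are ever active are packed on arrival. An item of a skipped round incurs at most the delay that it has in the online solution, since its delay function is constant from the time the algorithm packs it until the input ends. By the choice of the skipped rounds, these delays sum to at most $h\Delta$.
\end{proof}

\medskip

It remains to make $E/B$ large. A $3$-round has ten items of size about $\frac14$, so it would give $E/B=\frac65$ if the items could be packed four to a bin. To come close to this, we use sizes slightly above and slightly below $\frac14$ on many scales, as was done for other sizes in the lower bound of \cite{Epstein} on the price of clustering. Let
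$$h=\frac{98}{271} \mbox{ \ \ and \ \ } r=\frac{3(2+h)}{8-h}=\frac{64}{69} \ .$$
Let $M$ be a large integer and let $K\ge40$ be a large multiple of $20$. Let $\mu=K^{-3}$, and let $\varepsilon_i=\mu/12^i$ for $0\le i\le M$. All counts below are rational multiples of an integer $N$, which we choose so that they are integers, and so that the integrality conditions above hold. The blocks arrive in the following order.

\begin{itemize}
\item There are $n_T$ many $K$-rounds. Their nonzero items have size $\frac1K-\mu$, and are called \emph{tiny}.
\item There are $n_F$ many $4$-rounds. Their nonzero items have size $\frac15+\mu$, and are called \emph{fifths}.
\item For $i=1,\ldots,M$, there are $n_i$ many $3$-rounds of \emph{level} $i$. Each has seven \emph{positive} items of size $\frac14+4\varepsilon_i$ and three \emph{negative} items of size $\frac14-\varepsilon_i$.
\end{itemize}
These are indeed rounds, since $(K+1)(\frac1K-\mu)>1$, and any four nonzero items of one round of level $i$ have total size at least $1+\varepsilon_i$. The numbers of rounds are
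$$n_i=\frac{3Nr^{i-1}}{8-h} \ , \qquad n_F=\frac N{13+4h} \ , \qquad n_T=\frac{KV}{K^2+1-(1-h)K} \ ,$$
where $V=\frac N{20}+\frac{(1-h)n_F}5$. We now construct the partition required by Lemma \ref{rounds}.

\medskip

\noindent{\bf 1.} Every served $K$-round receives a set of $K$ of its tiny items, including those that were active. The number of remaining tiny items is $(K^2+1-(1-h)K)n_T=KV$.

\smallskip

\noindent{\bf 2.} Every served $4$-round receives a set with four of its fifths, including those that were active, and $\frac K5$ tiny items. The size of this set is $1+4\mu-\frac K5\mu\le1$. There remain $(17-4(1-h))n_F=N$ fifths and $\frac{KN}{20}$ tiny items.

\smallskip

\noindent{\bf 3.} Consider a round of level $i$. Seven items are pending after its first bin, and four after its second bin. In both cases a largest pending item is positive, so at most one negative item is ever active.

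For a served round, form a \emph{triple} from the nonzero items that were active, adding positive items of the round if there are fewer than three. Then declare two negative items outside this triple to be \emph{spare}, which leaves five items. For a skipped round, declare all three negative items to be spare, which leaves seven items. Split the $(5+2h)n_i$ items that are left in the block into triples arbitrarily. Thus level $i$ has
$$(1-h)n_i+\frac{(5+2h)n_i}3=\frac{(8-h)n_i}3=Nr^{i-1}$$
triples and $(2+h)n_i=Nr^i$ spare items. Each of its triples has size at most $\frac34+12\varepsilon_i=\frac34+\varepsilon_{i-1}$.

\smallskip

\noindent{\bf 4.} Add one fifth and $\frac K{20}$ tiny items to each of the $N$ triples of level $1$. The resulting size is at most $1+2\mu-\frac K{20}\mu\le1$. For $i\ge2$, add one spare item of level $i-1$ to each triple of level $i$, which also gives a size of at most $1$. Each spare item of level $M$ forms a set by itself.

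\medskip

Every nonzero item has been used. A served $3$-round receives the set containing its own triple. Items added to the set of a served round always come from earlier blocks, so Lemma \ref{rounds} applies, with
$$B=(1-h)(n_T+n_F)+N\sum_{i=0}^Mr^i \mbox{ \ \ and \ \ } E=Kn_T+4n_F+3\sum_{i=1}^Mn_i \ .$$
We have $n_i=\frac{271}{690}Nr^{i-1}$, $n_F=\frac{271}{3915}N$, and $\sum_{i\ge0}r^i=\frac{69}5$. The ratios $B/N$ and $E/N$ do not depend on $N$. As $K$ and $M$ grow, $n_T/N\to0$ and $Kn_T/V\to1$, and hence
$$\frac BN\to\frac{173}{3915}+\frac{69}5=\frac{216800}{15660} \ , \qquad
\frac EN\to\frac1{20}+\frac{173}{19575}+\frac{1084}{3915}+\frac{813}{50}=\frac{259889}{15660} \ .$$
So $E/B\to\frac{959}{800}$. Note that
$$\frac1{1-h}+\frac{959}{800}=\frac{271}{173}+\frac{959}{800}>2.76522 \mbox{ \ \ and \ \ } \frac1h=\frac{271}{98}>2.7653 \ .$$
For sufficiently large fixed $K$ and $M$, Lemma \ref{rounds} therefore shows that $ALG-2.7652\cdot OPT$ tends to infinity with $N$. We have proved the following.

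\begin{theorem}\label{lower}
For bin packing with item specific delay functions, every deterministic non-clairvoyant algorithm has a competitive ratio of at least $2.7652$.
\end{theorem}

\subsection{An upper bound}

An item is \emph{large} if its size exceeds $\frac12$, and otherwise it is \emph{small}. The algorithm keeps the pending small items in an ordered list of valid sets, called \emph{groups}. An arriving small item is inserted by FF: it joins the first group where it fits, and if there is none, it starts a new group at the end of the list. Large items do not belong to groups. All items of a group will be packed at the same time, though possibly into different bins, and the group is then deleted from the list.

Let $\rho>0$ be a parameter. The \emph{deficit} of a set $S$ is
$$g(S)=1-\frac65\, s(S) \ .$$
A set $S$ of pending items is \emph{ready} at time $t$ if $d(S,t)\ge\rho\cdot g(S)$. In particular, a set of size at least $\frac56$ is always ready. There are three kinds of \emph{candidates}: a group, a valid union of a group and a pending large item, and a pending large item that does not fit together with any group. A \emph{transversal} of a collection of groups is a \emph{valid} set consisting of exactly one item from each of them.

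At every time, the algorithm first inserts the arriving items, if any. Then it applies the following rules, in any order, until none of them is applicable.

\medskip

\noindent{\bf Rule 1.} If a candidate is ready, pack it into one bin.

\smallskip

\noindent{\bf Rule 2.} If three groups have a transversal such that their other items have total size at most $1$, pack the transversal into one bin and the other items into a second bin.

\smallskip

\noindent{\bf Rule 3.} If four groups of total size at least $\frac52$ have a transversal such that their other items have total size at most $\frac53$, pack the transversal into one bin, and pack the other items by FF.

\medskip

The algorithm is non-clairvoyant. With $n$ pending items, testing the rules requires checking $O(n^2)$ candidates and $O(n^4)$ possible transversals. Between two events the candidates are fixed, so by continuity there is a first moment at which one of them is ready. Since the delay functions are unbounded, all items are eventually packed.

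The state at time $t$ always means the state after the algorithm has completed its actions at $t$. In this state no rule is applicable. No pending large item is ready either, since it is a candidate or it is contained in one, and a superset of a ready set is ready.

\begin{claim}\label{ff}
If a group $A$ precedes a group $A'$, then every item of $A'$ has size above $1-s(A)$. Any two groups have total size above $1$, and any three groups have total size above $\frac53$. Rule 3 creates at most three bins.
\end{claim}
\begin{proof}
The group $A$ existed when an item of $A'$ was inserted, the item did not fit there, and $A$ has not lost items since. This proves the first two assertions.

Consider three groups, and let $1-z$ be the size of the first one. The other two have total size above $1$, so together they contain at least three items, each of size above $z$. The total size of the three groups therefore exceeds $1-z+\max\{1,3z\}\ge\frac53$.

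The same argument applies to any three bins that FF creates for small items. Hence FF uses at most two bins in Rule 3.
\end{proof}

\medskip

The purpose of Rules 2 and 3 is to guarantee the next property.

\begin{lemma}\label{deficit}
At any time, if groups $A_1,\ldots,A_m$ have a transversal, then $\sum_{j=1}^mg(A_j)\le1$.
\end{lemma}
\begin{proof}
Index the groups by their order in the list. Let $L$ be their total size, let $z_j=1-s(A_j)$, and let $u_j$ be the size of the item of $A_j$ in the transversal. We have to show that $L\ge\frac56(m-1)$.

No group is ready, so $z_j>\frac16$ for all $j$. By Claim \ref{ff}, $u_k>z_j$ whenever $k>j$. Thus $u_2,\ldots,u_m$ all exceed $\frac16$, and $m\le6$. For $m\le3$ the bound follows from Claim \ref{ff}.

Let $m\ge4$, and assume for contradiction that $L<\frac56(m-1)$. Let $Z=z_1+\cdots+z_{m-2}$. The last two groups have total size above $1$, so $L>m-1-Z$, and therefore
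$$Z>\frac{m-1}6 \ .$$
Let $Y$ be the total size of the items of $A_2,\ldots,A_m$ that are not in the transversal. Since $u_2>z_1$ and $u_3+\cdots+u_m>Z$, we get
$$Y=L-(1-z_1)-(u_2+\cdots+u_m)<L-1-Z<\frac23(m-1)-1 \ .$$

In the case $m=4$, we have $Y<1$. Rule 2 is then applicable to $A_2,A_3,A_4$, a contradiction.

In the case $m=5$, we have $Y<\frac53$. The groups $A_2,\ldots,A_5$ have a transversal, so by the case $m=4$ their total size is at least $\frac52$. Rule 3 is then applicable to them, a contradiction.

In the case $m=6$, we have $u_2+\cdots+u_5>Z$ and $u_6>\frac Z4$. The size of the transversal exceeds $\frac54Z>\frac{25}{24}$, so it is not valid, a contradiction.
\end{proof}

\medskip

Let $p_i$ be the delay that the algorithm eventually pays for item $i$, and let $p(S)=\sum_{i\in S}p_i$.

\begin{claim}\label{paid}
Fix a time $t$.
\begin{itemize}
\item[(a)] If $A$ is a group at time $t$, then $p(A)\le\rho\cdot g(A)$. If $x$ is a large item pending at time $t$, then $p_x\le\rho\cdot g(\{x\})<\frac25\rho$.
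\item[(b)] For any such $A$ and $x$, it holds that $p(A)+p_x\le\frac45\rho$.
\end{itemize}
\end{claim}
\begin{proof}
Let $t'>t$ be the time when the items of $A$ are packed. For $\tau\in[t,t')$, let $A(\tau)\supseteq A$ be the group containing them at time $\tau$. This group is not ready, so
$$d(A,\tau)\le d(A(\tau),\tau)<\rho\cdot g(A(\tau))\le\rho\cdot g(A) \ .$$
Letting $\tau$ tend to $t'$ gives $p(A)\le\rho\cdot g(A)$. The argument for $x$ is the same, and (a) follows.

For (b), assume first that $s(A(\tau))+s_x>1$ for some $\tau\in[t,t')$. Applying (a) to $A(\tau)$ at time $\tau$, and to $x$ at time $t$, we get
$$p(A)+p_x\le\rho\Big(2-\frac65\big(s(A(\tau))+s_x\big)\Big)<\frac45\rho \ .$$

Otherwise, $x$ fits together with $A(\tau)$ for every $\tau\in[t,t')$. At such a time $x$ alone is not a candidate. It also fits with no other group, since two groups cannot both have sizes below $\frac12$. So $x$ can be packed only together with $A(\tau)$, and it is pending throughout $[t,t')$. The candidate $A(\tau)\cup\{x\}$ is not ready, which gives $d(A,\tau)<\rho\cdot g(\{x\})<\frac25\rho$. Hence $p(A)\le\frac25\rho$, and (b) follows from the bound on $p_x$.
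\end{proof}

\begin{lemma}\label{key}
If $S$ is a valid set of items that are all pending at some time $t$, then $p(S)\le\rho$.
\end{lemma}
\begin{proof}
Let $A_1,\ldots,A_m$ be the groups at time $t$ that intersect $S$, in their order in the list. Choosing one item of $S$ from each of them gives a transversal. If $S$ has no large item, then $p(S)\le\rho\sum_jg(A_j)\le\rho$, by Claim \ref{paid}(a) and Lemma \ref{deficit}.

Otherwise $S$ has exactly one large item $x$, and the transversal has size below $\frac12$. Define $z_j$ and $u_j$ as in the proof of Lemma \ref{deficit}, and note that $g(A_j)=\frac65z_j-\frac15$. As $u_j>\frac16$ for $j\ge2$, we have $m\le3$. For $m\le1$ we are done by Claim \ref{paid}.

In the case $m=3$, we have $z_1+z_2<u_2+u_3<\frac12$, so $g(A_1)+g(A_2)<\frac15$. Claim \ref{paid}(a) for $A_1$ and $A_2$, together with Claim \ref{paid}(b) for $A_3$ and $x$, gives $p(S)\le\rho$.

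In the case $m=2$ and $z_1\le\frac13$, we have $g(A_1)\le\frac15$. We conclude in the same way, using Claim \ref{paid}(b) for $A_2$ and $x$.

In the case $m=2$ and $z_1>\frac13$, every item of $A_2$ has size above $z_1>\frac13$. If $A_2$ had just one item, then $A_2\cup\{x\}\subseteq S$ would be a candidate of size above $\frac56$, and it would be ready. So $s(A_2)>2z_1$, and $s(A_1)+s(A_2)>1+z_1>\frac43$. It follows that $g(A_1)+g(A_2)<\frac25$, and Claim \ref{paid}(a) gives $p(S)<\frac45\rho$.
\end{proof}

\medskip

We compare the two solutions using weights, where the weight of an item depends both on its size and on its delay. Let
$$w_i=\frac65\,s_i+\Big(1+\frac1\rho\Big)p_i \ ,$$
and let $W$ be the total weight of all items. Let $B$ be the number of bins of a fixed optimal solution, and let $D$ be its total delay.

\begin{claim}\label{wlow}
We have $ALG\le W$.
\end{claim}
\begin{proof}
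Consider one application of a rule, which packs a set $S$ into $b$ bins at a cost of $b+p(S)$. It suffices to show that $b\le\frac65s(S)+p(S)/\rho$. For Rule 1 this is the definition of a ready set. For Rule 2 we have $b\le2$, and $s(S)>\frac53$ by Claim \ref{ff}. For Rule 3 we have $s(S)\ge\frac52$, and $b\le3$ by Claim \ref{ff}.
\end{proof}

\begin{claim}\label{wup}
We have $W\le(\frac{11}5+\rho)B+(1+\frac1\rho)D$.
\end{claim}
\begin{proof}
Let $C$ be a bin that the optimal solution creates at time $t$, and let $S\subseteq C$ consist of its items that are pending for the algorithm at time $t$. By Lemma \ref{key}, $p(S)\le\rho$. The algorithm has packed the other items of $C$ by time $t$, so $p(C\setminus S)\le d(C,t)$. The weight of $C$ is therefore at most
$$\frac65+\Big(1+\frac1\rho\Big)\big(\rho+d(C,t)\big)=\frac{11}5+\rho+\Big(1+\frac1\rho\Big)d(C,t) \ .$$
Summing over the bins of the optimal solution proves the claim.
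\end{proof}

\begin{theorem}\label{upper}
For $\rho=(\sqrt{34}-3)/5$, the competitive ratio of the algorithm is at most $(8+\sqrt{34})/5<2.7662$.
\end{theorem}
\begin{proof}
For this value, $\frac1\rho=(\sqrt{34}+3)/5$, so $\frac{11}5+\rho=1+\frac1\rho=(8+\sqrt{34})/5$. The theorem follows from Claims \ref{wlow} and \ref{wup}, as $OPT=B+D$.
\end{proof}

\medskip

As in \cite{Epstein}, bounded delay functions can be allowed if the algorithm is told that the input has ended. It then computes the bins that it would create if all delays grew at rate $1$ from that moment on, and it creates them immediately. This change of the delay functions does not affect $OPT$, because no bin needs to be created after the last arrival.

\subsection{The competitive ratio for items of size at most $\boldsymbol{1/k}$}

For an integer $k\ge2$, let $R_k$ be the infimum of the competitive ratios of deterministic non-clairvoyant algorithms, for item specific delay functions and sizes at most $\frac1k$. Simplified versions of the arguments above determine the limit of $R_k$.

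\begin{theorem}
Let $c=\frac k{k-1}$. Then $\frac{3+\sqrt5}2\le R_k\le\frac{2+c+\sqrt{c^2+4}}2$. In particular, $R_k$ tends to $\frac{3+\sqrt5}2$ as $k$ grows.
\end{theorem}
\begin{proof}
For the lower bound, take one block of $N$ many $K$-rounds with tiny items, where $K\ge k$ and $N$ is suitably divisible. Partition the tiny items into sets of $K$ items, giving every served round a set of its own items that includes the active ones. Lemma \ref{rounds} applies with $B=N(K^2+1)/K$ and $E=NK$. Letting $N$ and $K$ grow, we obtain $R_k\ge\min\{\frac1{1-h}+1,\frac1h\}$ for every rational $h\in(0,1)$. Now let $h$ tend to $\frac{3-\sqrt5}2$.

For the upper bound, keep all pending items in one set $S$, and pack it as soon as $c\cdot s(S)+d(S,t)/\rho\ge1$. This condition is also tested after each single insertion. While it fails we have $s(S)<1-\frac1k$, so the next item fits. Items that are pending at the same time are packed together, with a total delay of at most $\rho$. With the weights $c\cdot s_i+(1+\frac1\rho)p_i$, the proofs of Claims \ref{wlow} and \ref{wup} give $ALG\le(1+c+\rho)B+(1+\frac1\rho)D$. Choose $\rho=(\sqrt{c^2+4}-c)/2$.
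\end{proof}

\section{Bin packing with linear delays}

In this section $d_i(t)=t$ for every item, and the algorithm knows this. Theorem \ref{upper} still applies, but Theorem \ref{lower} does not. We show that the problem is nevertheless harder than TCP acknowledgement, whose best deterministic ratio is $2$ \cite{DGS}.

Fix a deterministic algorithm with maximal bins. We may assume that it eventually packs every item, as otherwise its cost is infinite. Let $R=2.06$ and let $\varepsilon>0$. A \emph{burst} is a nonempty set of zero items that arrive together, whose cardinality is at least $1/\varepsilon$ times the number of all other items released up to and including that time. The next bin of the algorithm contains the whole burst. The \emph{delay of the burst} is the total delay that the algorithm pays for its items. Every release, except for the first one, comes after a new bin of the algorithm and a \emph{pause}. The length of the pause is $\varepsilon$ divided by the number of items released so far.

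We build an offline solution along with the input. In its cost we neglect the delay accumulated during pauses. We also neglect the delay accumulated by items outside a burst while that burst is pending for the algorithm. The neglected amount is at most $\varepsilon$ per bin of the algorithm, plus $\varepsilon$ times the delays of the bursts, so it is at most $\varepsilon\cdot ALG$. The \emph{gain} of a part of the input is the cost of the algorithm for this part, minus $R$ times the remaining offline cost.

A \emph{probe} is a sequence of bursts, each released after the previous one has been packed. Denoting their delays by $\tau_1,\tau_2,\ldots$, the probe ends with the first index $\ell$ such that
$$\sum_{j\le\ell}(1+\tau_j)\ge1.94+R\sum_{j<\ell}\tau_j \ .$$
When the last burst arrives, the offline solution creates one bin. This bin contains all the zero items that it has not yet packed, and any valid set of other available items.

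\begin{claim}
Every probe ends, and its gain is at least $-0.12$.
\end{claim}
\begin{proof}
Let $G_\ell=\sum_{j\le\ell}(1-1.06\tau_j)$, so $G_0=0$. The stopping condition is $G_{\ell-1}+\tau_\ell\ge0.94$. If $G_{\ell-1}\ge0$ and the condition fails, then $\tau_\ell<0.94$ and $G_\ell>G_{\ell-1}+0.0036$. Thus the condition eventually holds. The offline cost of the probe is $1+\sum_{j<\ell}\tau_j$, so the gain is at least $1.94-R$.
\end{proof}

\medskip

The input consists of stages. A stage starts with the simultaneous arrival of a burst, one item of size $0.8$, and two items of size $0.3$. Let $\tau$ be the delay of this burst. The first bin of the algorithm contains the burst, and either the item of size $0.8$ or both items of size $0.3$. The stage continues in one of three ways.

\medskip

\noindent{\bf 1.} Assume that $\tau\le0.7$. We present two probes. The offline solution packs the item of size $0.8$ in the first probe, and the items of size $0.3$ in the second. The gain of the stage is at least $1+\tau-R\tau-0.24>0$.

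\smallskip

\noindent{\bf 2.} Assume that $\tau>0.7$ and that the first bin contains the item of size $0.8$. We wait until the items of size $0.3$ are packed, say $t$ time units later. The algorithm has then paid at least $2.7+2t$ in this stage.

If $t\ge1$, the stage ends. The offline solution creates two bins at its start, and the gain is at least $4.7-2R>0$.

If $t<1$, we present one probe. The offline solution packs the burst and the items of size $0.3$ on arrival, and it packs the item of size $0.8$ in the probe. The gain is at least $2.7+2t-R(1+t)-0.12=0.52-0.06t>0$.

\smallskip

\noindent{\bf 3.} Assume that $\tau>0.7$ and that the first bin contains the items of size $0.3$. We release an item of size $0.4$, and let $t$ be the time from its arrival until no item is pending. The items of sizes $0.8$ and $0.4$ require separate bins, so the algorithm has paid at least $3.7+t$ in this stage.

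If $t\ge0.42$, the stage ends. The offline solution packs the burst with the item of size $0.8$ on arrival, and it packs the other three items when the last of them arrives. The gain is at least $4.12-2R=0$.

If $t<0.42$, we present two probes. The offline solution packs the burst and the items of size $0.3$ on arrival, and it packs one of the other two items in each probe. The gain is at least $3.7+t-R(1+2t)-0.24=1.4-3.12t>0$.

\medskip

At the end of a stage, both solutions have packed all items, and the gain of the stage is non-negative. After any number of stages we therefore have $ALG\ge R\,(OPT-\varepsilon\cdot ALG)$. Every stage contains a large item, so $OPT$ grows without bound with the number of stages. Since $\varepsilon$ is arbitrary, we obtain the following.

\begin{theorem}
For bin packing with the delay function $d(t)=t$, every deterministic algorithm has a competitive ratio of at least $2.06$.
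\end{theorem}

\begin{thebibliography}{9}

\bibitem{ASO}
L.~Ahlroth, A.~Schumacher, and P.~Orponen.
Online bin packing with delay and holding costs.
{\em Operations Research Letters}, 41(1):1--6, 2013.

\bibitem{Aminian}
A.~Aminian.
Algorithms for timely bin packing, fair TCP acknowledgement, and variants.
Master's thesis, York University, 2025.

\bibitem{AESV}
Y.~Azar, Y.~Emek, R.~van Stee, and D.~Vainstein.
The price of clustering in bin-packing with applications to bin-packing with delays.
In {\em Proc. of SPAA 2019}, pages 1--10, 2019.

\bibitem{CHHY}
P.-L. Chiang, W.-K. Hon, Y.-C. Huang, and L.-T. Yang.
Online timely bin packing revisited: A simpler algorithm with optimality in special cases.
arXiv:2611.09611, 2026.

\bibitem{CHIY}
P.-L. Chiang, W.-K. Hon, K.~Iwama, and L.-T. Yang.
Online bin packing with dispatch deadlines.
arXiv:2611.08792, 2026.

\bibitem{DGS}
D.~R. Dooly, S.~A. Goldman, and S.~D. Scott.
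On-line analysis of the TCP acknowledgment delay problem.
{\em Journal of the ACM}, 48(2):243--273, 2001.

\bibitem{Epstein}
L.~Epstein.
On bin packing with clustering and bin packing with delays.
{\em Discrete Optimization}, 41, 2021. Also arXiv:1908.06727.

\bibitem{LRL}
T.~Lu, R.~Ren, and S.~Liu.
Online bin packing with per-bin maximum delay.
arXiv:2609.29589, 2026.

\end{thebibliography}

\end{document}
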